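# Consensus as a Mixed Nash Equilibrium of Patient Conformists with Nonconvex Motives on Rooted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion game of Niazi, Özgüler and Yıldız, each member of a social network pays for changing its opinion, for disagreeing with its neighbors, and for leaving its initial opinion. We keep the quadratic cost of change and give every directed link its own nondecreasing, locally Lipschitz disagreement cost. For small disagreements only, this cost must be continuously differentiable, with a slope that vanishes at zero and nowhere else. Bounded confidence is allowed, and neither convexity nor reciprocity is assumed. Suppose the network has a root and opinions lie in a compact convex set of diameter at most $D$, where $D\ge1$. Suppose also that the horizon is at least a large multiple of $D$, and that the discount rate and the marginal cost of stubbornness are at most a small multiple of $1/D$. We prove that, from every initial profile, some open-loop Nash equilibrium in mixed strategies brings all opinions together after a time $O(D)$. The remaining disagreement tends to zero as time grows and stubbornness vanishes. The root and the three scalings cannot be dispensed with, and randomization is sometimes unavoidable.

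## I. Introduction

When do the separate motives of individuals produce agreement? Niazi, Özgüler and Yıldız [1] posed this question as a dynamic game with quadratic costs, which they solved explicitly for a complete network and for a network with one leader. They proposed two extensions: opinions on several issues, and agents with different, non-quadratic types of motives. The first was carried out for quadratic costs in [2]. This paper treats both together.

The second extension changes the problem. A quadratic cost pulls harder as a disagreement grows, whereas people often stop responding to distant opinions. In the bounded confidence model of Hegselmann and Krause [3], myopic agents of this kind can split into permanent clusters. With unequal confidence bounds their opinions need not even converge [4].

Earlier game formulations of such behavior keep the agents' foresight short or the game quadratic. In [5], the confidence bound enters by updating the graph between successive quadratic games. In [6], a mean field game of short duration is iterated, and clusters form. In [7], myopic aggregation models are recovered as limits of mean field games.

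The long-horizon results that we know of use structure that is absent here. Turnpike estimates typically assume monotonicity, as in [8]. Bardi and Kouhkouh [9] remove monotonicity for deterministic mean field games, but assume that some location is optimal whatever the population does. A conformist has no such location. Closest in spirit is the theory of perfect foresight dynamics for games with finitely many actions [10]. There, a state is shown to be reachable in equilibrium from all other states by means of a potential [11] or of monotone comparison [12]. Our game need not have a potential, and need not be supermodular.

We show that foresight makes consensus attainable without these structures. On every rooted network, sufficiently patient and weakly stubborn agents have an open-loop equilibrium, possibly mixed, that approaches consensus (Theorem 1). Their disagreement costs must be regular near zero, but are otherwise arbitrary nondecreasing locally Lipschitz functions. The constants do not depend on how the agents value large disagreements. Individual incentives alone cannot explain this result, since the same game may also have an equilibrium in which nobody moves.

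The proof has two steps. First, without discounting or stubbornness, the diameter of the set of opinions is a *convex* function of time in every equilibrium. It follows that agreement comes early or not at all. Second, we change the game so that distant opinions become attractive after a deadline. Agreement then does come, so it comes before the deadline, and the change turns out to have no effect. The use of the convex hull follows first-order consensus theory [13]. Convexity of norms along solutions is classical for second-order equations with monotone operators [14].

Section II sets up the game and gives the properties common to all equilibria. Section III contains the main results, Section IV two examples, and Section V the conclusions. Proofs are in the Appendix.

## II. A Game of Opinion Dynamics with General Motives

Let $N=\{1,\dots,n\}$, $n\ge2$, and let $\eta_i\subseteq N\setminus\{i\}$ be the set of agents to whom $i$ listens. The network is *rooted* if some agent $o$ can be reached from every other agent by repeatedly passing to a neighbor. An agent with $\eta_i=\emptyset$ is a *leader*.

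Opinions lie in a compact convex set $K\subset\mathbb R^d$ of diameter at most $D$, where $D\ge1$. The initial opinions are independent, with known laws $m_i$ on $K$, and each agent observes its own. Point masses give the setting of [1]. A leader's initial opinion is always assumed to be deterministic.

A *strategy* of agent $i$ is a probability measure $\mu_i$ on $C([0,T];K)$ with initial law $m_i$. It is *pure* if the path is a function of the initial opinion. Against a profile $\mu$, a path $x$ costs agent $i$

$$
L^i(x;\mu)=\int_0^T e^{-\rho t}\Big(\tfrac12|\dot x(t)|^2+\sum_{j\in\eta_i}\int f_{ij}(|x(t)-y(t)|)\,\mu_j(dy)+g_i(|x(t)-x(0)|)\Big)dt, \tag{1}
$$

where $\rho\ge0$, and $L^i=\infty$ if $x\notin H^1$. The following assumptions hold throughout.

**(M1)** Each $f_{ij}$ is nondecreasing and locally Lipschitz on $[0,\infty)$, with $f_{ij}(0)=0$. Its restriction to $[0,1]$ is $C^1$, with $f_{ij}'(0)=0$ and $f_{ij}'>0$ on $(0,1]$.

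**(M2)** Each $g_i$ is nondecreasing and $\kappa$-Lipschitz, with $g_i(0)=0$.

The interval $[0,1]$ in (M1) only fixes the unit of opinion, and only values on $[0,D]$ enter the game. The game of [1] has $\rho=0$, $f_{ij}(s)=w_{ij}s^2/2$ and $g_i(s)=k_is^2/2$ on $[0,D]$, so that $\kappa=D\max_i k_i$. Bounded confidence corresponds to $f_{ij}(s)=w_{ij}\min(s,R_{ij})^2/2$.

A *best response* of $i$ minimizes (1) among paths with the same starting point. A profile is an (open-loop) *Nash equilibrium* if, for each $i$, $\mu_i$-almost every path is a best response of $i$.

We also use an *auxiliary game with deadline $\tau$*. It agrees with (1), except that for $t\ge\tau$ each $f_{ij}$ is replaced by

$$
\tilde f_{ij}(s)=\begin{cases}f_{ij}(s),& s\le1,\\ f_{ij}(1)+\frac12 f_{ij}'(1-)(s^2-1),& s\ge1.\end{cases} \tag{2}
$$

Both games have equilibria, and in an equilibrium $\mu$ the set $\mathcal F_\mu=\bigcup_i\operatorname{supp}\mu_i$ is compact (Appendix A1). A *response family* $\mathcal F$ is the set $\mathcal F_\mu$ of an equilibrium of either game, possibly with one extra path. The extra path must be a best response to $\mu$, in the original game, of an agent who is not a leader. For unit vectors $e$, put

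$$
h_e(t)=\max_{x\in\mathcal F}e\cdot x(t),\qquad S(t)=\max_{x,y\in\mathcal F}|x(t)-y(t)|. \tag{3}
$$

The family is *polarized* if $S(t)>1/4$ for all $t$, and *consensual* otherwise. These words and the symbol $S$ apply to an equilibrium through $\mathcal F_\mu$. A bound on $S$ therefore holds with probability one, not just on average.

**Lemma 1.** *Every response family, on any network, satisfies*

$$
\ddot h_e-\rho\dot h_e\ge-\kappa,\qquad \ddot S-\rho\dot S\ge-2\kappa \tag{4}
$$

*in the sense of distributions on $(0,T)$. Moreover, $\dot h_e\le\sigma$ and $\dot S\le\sigma$ almost everywhere, where $\sigma=2\sqrt{\kappa D}$.*

Near agreement, a root makes this convexity strict. For $T\ge1$, let $J=\lceil T\rceil$, $t_k=kT/J$ and $s_k=S(t_k)$, with the convention $s_{J+1}=s_{J-1}$. For $1\le k\le J$, let $I_k=[t_{k-1},t_{k+1}]\cap[0,T]$. A quantity is called *local* if it depends only on the network and on the restrictions of the $f_{ij}$ to $[0,1]$.

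**Lemma 2.** *Let the network be rooted, $T\ge1$ and $\rho\le1/4$. There is a local nondecreasing function $\beta$, with $\beta(0)=0$ and $0<\beta(s)\le s$ for $s>0$, such that every response family has the following properties.*

*(i) $S\le\max(s_{k-1},s_{k+1})+4\kappa$ on $I_k$.*

*(ii) Suppose that $S<1$ on $I_k$, or that $\mathcal F=\mathcal F_\mu$ for an auxiliary equilibrium $\mu$ and $t_{k-1}\ge\tau$. Then*

$$
s_k+\beta(s_k)\le\max(s_{k-1},s_{k+1})+4\kappa. \tag{5}
$$

*(iii) If each $f_{ij}'(s)/s$ lies between positive constants on $(0,1]$, one can take $\beta(s)=\theta s$ with $0<\theta\le1$.*

Fix such a $\beta$ and put

$$
v=\tfrac12\beta(\tfrac14),\qquad t^*=4D/v,\qquad \Omega(r)=4r+\sup\{s\in[0,1]:\beta(s)\le4r\}.
$$

The function $\Omega$ is local and nondecreasing, and $\Omega(0+)=0$.

**Proposition 1.** *Let the network be rooted, $T\ge1$, $\kappa D\le v^2/24$ and $\rho D\le v/12$. Every consensual response family satisfies $S<1$ on $[t^*,T]$ and*

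$$
S(t)\le\Omega\Big(\kappa+\frac1{t-t^*}\Big),\qquad t^*<t\le T. \tag{6}
$$

*If $\beta(s)=\theta s$, then also*

$$
S(t)\le(1+\theta)^{-(t-t^*)}+8\kappa/\theta,\qquad t^*<t\le T. \tag{7}
$$

## III. Games with a Consensual Nash Solution

### A. Consensus on a rooted network

Proposition 1 leaves open the possibility that all equilibria are polarized. The main result excludes it.

**Theorem 1.** *Let the network be rooted and assume (M1) and (M2). There is a local constant $c>0$ such that the following hold, for all initial laws, whenever*

$$
D\max\{1/T,\ \rho,\ \kappa\}\le c. \tag{8}
$$

*(i) The game (1) has a consensual Nash equilibrium. In fact, every equilibrium of the auxiliary game with deadline $t^*$ is one.*

*(ii) We have $t^*\le T/2$, and every Nash equilibrium is either polarized or satisfies (6). Under the condition of Lemma 2(iii), the bound (6) can be replaced by (7).*

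*(iii) If $\kappa=0$ and $\rho>0$, the game with $T=\infty$ has a Nash equilibrium in which all opinions converge, with probability one, to the same deterministic point.*

*Remark 1.* The constants do not depend on $d$, $K$, or the motives beyond distance $1$. On a complete network with $n\ge3$ and $\underline w/n\le f'_{ij}(s)/s\le\overline w/n$ on $(0,1]$, they depend only on $\underline w>0$ and $\overline w$, and not on $n$. See A3 and A5.

*Remark 2.* If $K$ has diameter at most $1$, so that the smoothness and positivity in (M1) hold across the whole range of opinions, the two games coincide. Under (8), every equilibrium is then consensual.

*Remark 3.* The proof never uses $i\notin\eta_i$. If each $\mu_i$ is read as the distribution of a continuum of agents, Theorem 1 becomes a result on deterministic mean field games with several populations. It covers one population with $\eta_1=\{1\}$ as well.

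Randomization can often be avoided.

**Theorem 2.** *Under the hypotheses of Theorem 1, with $T<\infty$, a pure consensual equilibrium exists in each of the following cases.*

*(i) All $f_{ij}$ and $g_i$ are convex on $[0,D]$.*

*(ii) The initial opinions are deterministic, all links are two-sided, and $\pi_if_{ij}=\pi_jf_{ji}$ for some positive numbers $\pi_i$.*

*(iii) All $g_i$ vanish, each map $y\mapsto f_{ij}(|y|)$ is $C^2$, and $m_i$ is absolutely continuous for every agent who is not a leader.*

### B. Consensus under bounded confidence

The next result shows that the root is needed, and that none of the three scalings in (8) can be improved.

**Theorem 3.** *Let $K=[0,D]$.*

*(i) If the network has no root and $\kappa=0$, then for some initial opinions every equilibrium has $S\equiv D$.*

*(ii) On any network, let each $f_{ij}$ be constant on $[R,\infty)$, and let $\sum_jf_{ij}\le W$ for all $i$. Let every agent start at $0$ or at $D$, with both values occurring. Then every equilibrium satisfies:*

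- *(a) $S(t)\ge D-2T\sqrt{2W}$ for all $t$, if $\rho=0$;*
- *(b) $S(t)>R$ for all $t$, if $\kappa=0$ and $\rho(D-R)>4\sqrt{2W}$;*
- *(c) $T^{-1}\int_0^TS\,dt\ge D-2W/\kappa$, if $\rho=0$ and $g_i(s)=\kappa s$ for all $i$, with $\kappa>0$.*

We next ask when consensus is forced. For the motives

$$
f_{ij}(s)=\tfrac12w_{ij}\min(s,R_{ij})^2,\qquad w_{ij}>0,\quad R_{ij}\ge1, \tag{9}
$$

put $W_i(A)=\frac12\sum_{j\in A\cap\eta_i}w_{ij}R_{ij}^2$. A *schism* is a pair of disjoint nonempty sets $A,B\subset N$ such that $W_i(A)\ge W_i(B)$ for all $i\in A$, and $W_i(B)\ge W_i(A)$ for all $i\in B$. The notion is related to the cohesive groups of Morris [15].

**Theorem 4.** *Assume (9), $\rho=\kappa=0$, and deterministic initial opinions.*

*(i) If there is no schism, then for each $K$ there is a $T_0$ such that, for $T\ge T_0$, every pure equilibrium from every initial profile is consensual.*

*(ii) Let $(A,B)$ be a schism with $A\cup B=N$. If $A$ and $B$ start at two points more than $2\max R_{ij}$ apart, then standing still is an equilibrium for every $T$.*

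*Remark 4.* The heterogeneous Hegselmann–Krause model has a complete network with $w_{ij}=w_i$ and $R_{ij}=R_i$. A schism would require both $|A|-1\ge|B|$ and $|B|-1\ge|A|$. Under the hypotheses of Theorem 4, permanent fragmentation therefore occurs in no pure equilibrium of a long game. If the $R_i$ are equal, pure equilibria exist by Theorem 2(ii).

## IV. Two Examples of the General Opinion Dynamics Game

**An echo chamber.** Let $\rho=\kappa=0$. A leader, agent 1, starts at $0$, and agents 2 and 3 start at $D>2$. Take $\eta_2=\{1,3\}$, $\eta_3=\{2\}$, and the motives (9) with $R_{ij}=1$, $w_{23}=w_{32}=1$ and $0<w_{21}\le1$.

The pair $(\{1\},\{2,3\})$ is a schism, so standing still is an equilibrium for every horizon. By Theorem 1, once $T\ge D/c$ there is also an equilibrium in which both agents approach the leader exponentially fast. By Lemma 1, $S$ decreases fastest at time zero, when the leader is outside everyone's confidence range.

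**A game with no pure equilibrium.** This example is a dynamic analogue of the frustrated cycles in coordination games on directed graphs [16]. Let $K\subset\mathbb R^2$ be the disc of radius $3$ about the origin, let $\rho=\kappa=0$, and fix $T\ge10$. Take unit vectors $e_1,e_2,e_3$ at mutual angles of $120^\circ$. There are ten agents:

- A leader starts at the origin.
- Six followers start at the points $\pm3e_k$ and listen only to the leader, with cost $10^{-4}s^2/2$. Their equilibrium paths are $\pm y(t)e_k$, where $y(t)=3\cosh((T-t)/100)/\cosh(T/100)$.
- Three agents $k=1,2,3$ start at the origin. Agent $k$ listens to the two followers on its axis, each with cost $1-e^{-s^2}$. It also listens to agent $k+1$ (mod 3), with cost $\varepsilon s^2$.

First let $\varepsilon=0$. On $[0,10]$ we have $2.7\le y\le3$. The disagreement cost of agent $k$ is then above $1.99$ at the origin, below $1.09$ at $3e_k$, and at most $2$ everywhere. Going to $3e_k$ at unit speed, waiting four time units and returning adds at most $3.06$ in transit and saves at least $3.6$. So standing still is not optimal.

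Projection onto the axis shows that every best response has the form $\zeta_k(t)e_k$. The path $|\zeta_k|e_k$ is also optimal, so it solves the Euler equation, as does the zero path. An interior zero of $|\zeta_k|$ would have zero derivative and would force $\zeta_k\equiv0$. Hence $\zeta_k$ has a constant strict sign on $(0,T)$.

Now suppose that pure equilibria exist along a sequence $\varepsilon\downarrow0$. Agent $k$ can replace $x^k$ by $-x^k$, so $\int x^k\cdot x^{k+1}dt\ge0$. A subsequence converges uniformly to best responses for $\varepsilon=0$. Since $e_k\cdot e_{k+1}<0$, the functions $\zeta_k$ and $\zeta_{k+1}$ have opposite signs for all three $k$, which is impossible. Thus there is no pure equilibrium for small $\varepsilon>0$.

The proof of Theorem 1 needs lower bounds on the motives only along chosen walks to the root. Its constant $c$ can therefore be taken independent of $\varepsilon\in(0,1]$. Choosing $T$ large and then $\varepsilon$ small gives a game that satisfies (8) and has no pure equilibrium.

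## V. Conclusion

Among sufficiently patient and weakly stubborn conformists, the existence of an equilibrium leading to consensus depends on the network only through the presence of a root. Under (M1), how the agents value large disagreements has no bearing on whether this equilibrium exists. It does affect whether polarized equilibria exist as well.

The results concern open-loop strategies, a quadratic cost of change and a common discount rate. We have not shown that consensus can be made subgame perfect. Theorem 4 also leaves undecided the networks that have schisms, none of which contains all agents.

## Appendix

### A1. Best responses and existence of equilibria

The following standard facts apply to both games.

*Variations.* Projection onto $K$ increases no term of the cost. A best response is therefore optimal among all $\mathbb R^d$-valued paths with its starting point. The running cost is locally Lipschitz in position, so variations show that $e^{-\rho t}\dot x$ is Lipschitz and $\dot x(T)=0$.

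Put $\omega_{ij}(r)=\tilde f'_{ij}(r)/r$. On any time interval where the motives in force agree with $\tilde f_{ij}$ near the relevant distances,

$$
\ddot x-\rho\dot x=\sum_{j\in\eta_i}\int\omega_{ij}(|x-y|)(x-y)\,\mu_j(dy)+q(t),\qquad |q|\le\kappa. \tag{10}
$$

The integrand is zero when $x=y$.

*Speed.* Let $\rho\le1/4$. Suppose that $|\ddot x-\rho\dot x|\le\Lambda$ on $[t_0,t_0+1]$ and $|x(t_0+1)-x(t_0)|\le\ell$. Then, on that interval,

$$
|\dot x|\le2(\ell+\Lambda). \tag{11}
$$

Indeed, $e^{-\rho(t-t_0)}\dot x$ varies by at most $\Lambda$. Its integral against the weight $e^{\rho(t-t_0)}\in[1,2]$ has norm at most $\ell$.

*Existence.* We use measures on paths, as in [17]. Comparison with a constant path bounds the kinetic energy of best responses, uniformly in $\mu$. Let $\Gamma$ be the set of $K$-valued paths obeying this bound. It is compact in the uniform topology.

The cost is the sum of a lower semicontinuous kinetic term, which does not involve $\mu$, and a term jointly continuous in $(x,\mu)$. Translating paths shows that the optimal cost $V_i(\xi)$ from a point $\xi$ is Lipschitz in $\xi$. Hence best responses exist and form a compact set, and one of them can be chosen as a Borel function of $\xi$.

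The set $\mathcal M_i$ of probability measures on $\Gamma$ with initial law $m_i$ is nonempty, convex and weakly compact. The correspondence

$$
\mu\mapsto\prod_i\operatorname*{argmin}_{\nu\in\mathcal M_i}\int L^i(x;\mu)\,\nu(dx)
$$

has nonempty convex values and a closed graph. Such a correspondence on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point [18]. By the Borel choice, the minimum equals $\int V_i\,dm_i$, so the fixed point is an equilibrium.

Since best responses form a compact set, in any equilibrium *every* path of $\operatorname{supp}\mu_i$ is a best response of $i$. A leader's only best response is to stand still.

### A2. Proof of Lemma 1

Change time to $z=\int_0^te^{\rho r}dr$. Write $Z=z(T)$ and $a=e^{-2\rho t}$, and use primes for $z$-derivatives. The cost becomes $\int_0^Z(\frac12|x'|^2+aF)\,dz$, where $F$ collects the disagreement and stubbornness terms.

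Reflect the paths, $a$ and $F$ evenly about $Z$. A best response is then optimal on $[0,2Z]$ with fixed ends, because each half of a competitor is a competitor in the original problem. Let $Q$ be even about $Z$, with $Q''=\kappa a$. We claim that

$$
h_e+Q\ \text{ is convex on }[0,2Z]. \tag{12}
$$

If not, there are $\varepsilon>0$ and an affine function $l$ such that $h_e+Q+\varepsilon z^2-l$ has an interior local maximum at some $z_0$. Choose $x\in\mathcal F$ with $e\cdot x(z_0)=h_e(z_0)$. Then $e\cdot x+Q+\varepsilon z^2-l$ also has a local maximum at $z_0$.

Given $\delta\in(0,1)$, choose a neighborhood $U$ of $z_0$ on which $h_e-e\cdot x\le\delta$. Replace $x$ by $x-\lambda\phi e$, where $\phi\ge0$ is smooth and supported in $U$, and $\lambda>0$ satisfies $\lambda\phi\le\delta$. Along this displacement, the distance $r$ to any $y\in\mathcal F$ increases at a rate of at most $\min(1,2\delta/r)$.

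Separate the cases $r\le\sqrt\delta$ and $r>\sqrt\delta$. Each motive $f$ in force is nondecreasing, so it increases at a rate of at most

$$
\max\Big\{\max_{[0,\sqrt\delta]}f',\ 2\sqrt\delta\,\operatorname{Lip}\big(f|_{[0,D+1]}\big)\Big\}.
$$

For small $\delta$, the sum of these rates over the neighbors is at most $\varepsilon$. Since $a\le1$, optimality gives, as $\lambda\downarrow0$,

$$
0\le-\int\phi'\,e\cdot x'\,dz+\int(\kappa a+\varepsilon)\phi\,dz.
$$

Thus $(e\cdot x+Q+\varepsilon z^2-l)''\ge\varepsilon$ on $U$, which contradicts the local maximum. This proves (12).

Since $S=\max_e(h_e+h_{-e})$, the function $S+2Q$ is convex too. Returning to the variable $t$ gives (4). Evenness gives $\dot S(T-)\le0$ and $\dot h_e(T-)\le0$.

Suppose that $\dot S(t+)=b>0$. By (4), $\dot S(t+r)\ge b-2\kappa r$ as long as the right side is positive. The terminal inequality forces $\kappa>0$ and $T-t\ge b/(2\kappa)$. Then $S$ rises by at least $b^2/(4\kappa)$, which cannot exceed $D$. Hence $b\le\sigma$. The same argument applies to $h_e$, whose oscillation is also at most $D$. ∎

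### A3. Proof of Lemma 2

Rescale $z$ affinely so that $z=0$ and $dz/dt=1$ at $t_k$. This replaces $a$ by $e^{-2\rho(t-t_k)}$. The window $I_k$, reflected if $k=J$, becomes an interval $[-z_-,z_+]$. Since $T/J\in[\frac12,1]$, we have $z_\pm\in[\frac13,\frac43]$ and $a\in[\frac12,2]$ on it.

Let $\psi_e$ be the affine interpolant of the end values of $h_e$, plus $\kappa(z_+-z)(z+z_-)$. By (12), $h_e\le\psi_e$. Also

$$
\psi_e+\psi_{-e}\le\max(s_{k-1},s_{k+1})+4\kappa.
$$

This proves (i).

For (ii), choose a unit vector $e$ and $x^\pm\in\mathcal F$ with $e\cdot(x^+-x^-)=s_k$ at $z=0$. Put

$$
u_x^\pm=\psi_{\pm e}\mp e\cdot x\ge0,\qquad \bar u_j^\pm=\int u_y^\pm\,\mu_j(dy),\qquad P=\psi_e(0)+\psi_{-e}(0).
$$

Then

$$
u^+_{x^+}(0)+u^-_{x^-}(0)=P-s_k,\qquad \bar u_j^+(0)+\bar u_j^-(0)=P\quad\text{for all }j. \tag{13}
$$

Consider all instances of (ii) with the given network and the given restrictions $f_{ij}|_{[0,1]}$. Let $\beta(s)$ be the smaller of $s$ and the infimum of $P-s_k$ over the instances with $s_k\ge s$. This function is local and nondecreasing, and (5) holds. It remains to prove that $\beta(s)>0$ for $s>0$.

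*A Harnack inequality.* We drop the sign $\pm$. If $x\in\mathcal F$ is a best response of $i$, then (10) and $\psi_e''=-2\kappa$ give, almost everywhere,

$$
u_x''\le a\sum_{j\in\eta_i}\int\omega_{ij}(|x-y|)(u_x-u_y)\,\mu_j(dy). \tag{14}
$$

Define

$$
\Phi(u)=\max_i\sum_{j\in\eta_i}\sup_{r>0}\tilde f_{ij}'(r)\min(1,u/r).
$$

Then $\Phi(0+)=0$, and $2\Phi(u)\le b(1+u)$ for a local constant $b>0$. Since $u_x-u_y\le\min(u_x,|x-y|)$, we have $u_x''\le2\Phi(u_x)\le b(1+u_x)$.

If $Y>0$ and $Y''\le bY$ on $[-\frac13,\frac13]$, then $(Y'/Y)'\le b-(Y'/Y)^2$. Compare with $\sqrt b\coth(\sqrt b(z+\frac13))$, and do the same after reflecting $z$. With $b_1=\sqrt b\coth(\sqrt b/6)$, this gives

$$
e^{-b_1|z|}\le Y(z)/Y(0)\le e^{b_1|z|},\qquad |z|\le\tfrac16. \tag{15}
$$

The bound applies to $Y=1+u_x$ and, by integration, to $Y=1+\bar u_j$.

*Propagation along a link.* Take a sequence of instances, and best responses $x\in\mathcal F$ of a fixed agent $i$, with $u_x(0)\to0$. We claim that $\bar u_j(0)\to0$ for every $j\in\eta_i$.

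Choose $\ell\to0$ with $u_x(0)/\ell^2\to0$. Because

$$
\int_{-\ell}^{\ell}(\ell-|z|)u_x''\,dz=u_x(\ell)+u_x(-\ell)-2u_x(0)\ge-2u_x(0), \tag{16}
$$

there is a point $z\in[-\ell,\ell]$ at which (14) holds and $u_x''(z)\ge-2u_x(0)/\ell^2$. By (15), $u_x(z)\to0$.

Fix $\lambda>0$ and put $\omega_\lambda=\inf_{r\ge\lambda}\omega_{ij}(r)>0$. Since $|x-y|\ge u_y-u_x$,

$$
\omega_{ij}(|x-y|)(u_y-u_x)_+\ge\omega_\lambda(u_y-u_x-\lambda).
$$

Therefore (14) yields

$$
-2u_x(0)/\ell^2\le2\Phi(u_x(z))-\tfrac12\omega_\lambda\big(\bar u_j(z)-u_x(z)-\lambda\big).
$$

Hence $\limsup\bar u_j(z)\le\lambda$ for every $\lambda>0$. So $\bar u_j(z)\to0$, and (15) proves the claim.

*Reaching the root.* Suppose that $\beta(s)=0$ for some $s>0$. Take instances with $s_k\ge s$ and $P-s_k\to0$. Pass to a subsequence along which the agents using $x^+$ and $x^-$ are fixed.

Every agent who has a neighbor has a walk of positive length to the root $o$. Apply the claim along this walk, choosing at each step a path $y\in\operatorname{supp}\mu_j$ with $u_y(0)\le\bar u_j(0)$. An agent without neighbors is the root itself and has a single path. In both cases, the first identity in (13) leads to $\bar u_o^\pm(0)\to0$. The second then gives $P\to0$, contradicting $P\ge s_k\ge s$. This proves (ii).

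For (iii), let $\underline w_{ij}\le\omega_{ij}\le\overline w_{ij}$. Then (14) gives

$$
u_x''\le bu_x-\tfrac12\sum_j\underline w_{ij}\bar u_j,\qquad b=2\max_i\sum_j\overline w_{ij}.
$$

Apply (15) to $u_x+\varepsilon$ and $\bar u_j+\varepsilon$, and let $\varepsilon\downarrow0$. Together with (16) for $\ell=\frac16$, this gives $u_x(0)\ge\alpha\sum_j\underline w_{ij}\bar u_j(0)$, where $\alpha>0$ depends only on an upper bound for $b$. Iteration along walks to the root gives $u_x(0)\ge\theta\bar u_o(0)$ for a local $\theta\in(0,1]$. By (13), $P-s_k\ge\theta P\ge\theta s_k$.

In the setting of Remark 1, sum instead over the common neighbors of the two extreme agents. There are at least $n-2$ of them, so $\theta=\min(1,\alpha\underline w/3)$ works. ∎

### A4. Proof of Proposition 1

The hypotheses give $v\le\frac18$, $\sigma\le v/2$, $4\kappa\le v$ and $\rho\le\frac14$.

*Step 1: a small diameter stays small.* We claim that, for $k\ge1$,

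$$
\tfrac14\le s_k\le\tfrac58\quad\Longrightarrow\quad s_{k-1}\ge s_k+v. \tag{17}
$$

Otherwise $s_{k-1}<s_k+v\le\frac34$. Lemma 1 then gives $S<1$ on $I_k$ and $\max(s_{k-1},s_{k+1})<s_k+v$. By (5), $s_k+2v<s_k+v+4\kappa$, a contradiction.

Since the family is consensual and $\dot S\le\sigma$, there is a first index $k^*$ with $s_{k^*}\le\frac12$. If $s_{k-1}\le\frac12$, then $s_k\le\frac58$, and (17) gives $s_k\le\frac12$. Hence $s_k\le\frac12$ for $k^*\le k\le J$, and $S<1$ on $[t_{k^*},T]$.

*Step 2: it becomes small early.* Suppose $k^*\ge1$. Either (17) applies at $k^*$, or $s_{k^*}<\frac14$. In both cases $s_{k^*-1}-s_{k^*}\ge v$. So $\dot S(t')\le-v$ at some $t'\in(t_{k^*-1},t_{k^*})$.

Put $H_0=3D/v$. By (4), for almost every $t\ge0$ with $0\le t'-t\le H_0$,

$$
\dot S(t)\le-ve^{-\rho H_0}+2\kappa H_0\le-ve^{-1/4}+v/4\le-v/2.
$$

Since $0\le S\le D$, this forces $t'<H_0$. Therefore $t_{k^*}\le H_0+1\le t^*-1$, which also holds if $k^*=0$.

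*Step 3: decay.* Let $M_k=\max_{k\le j\le J}s_j$. For $k>k^*$, apply (5) at an index attaining $M_k$. This gives

$$
M_k+\beta(M_k)\le M_{k-1}+4\kappa. \tag{18}
$$

Summing, and using that $\beta(M_k)$ is nonincreasing, we get $\beta(M_k)\le4\kappa+1/(k-k^*)$. If $\beta(s)=\theta s$, iteration gives $M_k\le(1+\theta)^{-(k-k^*)}+4\kappa/\theta$.

Let $t>t^*$ lie in $[t_k,t_{k+1}]$, with $k<J$. Then $k-k^*\ge t-t^*$, and Lemma 2(i) gives $S(t)\le M_k+4\kappa$. Both (6) and (7) follow. ∎

### A5. Proof of Theorem 1

*Constants.* Put

$$
\Delta=\min_{i:\,\eta_i\ne\emptyset}\ \sum_{j\in\eta_i}\big[f_{ij}(\tfrac18)-f_{ij}(\tfrac1{16})\big]>0.
$$

Choose $\varepsilon\in(0,\frac1{16}]$ with $4(\varepsilon+\Phi(\varepsilon))\le\sqrt{\Delta/10}$. Then choose $r_0>0$ with $\Omega(2r_0)\le\varepsilon$. Set

$$
t^\circ=t^*+1/r_0,\qquad H=D\sqrt{40/\Delta}.
$$

Since $D\ge1$, there is a $c>0$, depending only on $\beta$, $\Phi$ and $\Delta$, for which (8) implies the hypotheses of Proposition 1 and

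$$
\kappa\le r_0,\qquad \kappa D\le\Delta/10,\qquad 4(\sigma+\kappa)\le\sqrt{\Delta/10},
$$

$$
\rho H\le\tfrac12,\qquad T\ge\max(2t^*,\ t^\circ+2H+1).
$$

Part (ii) now follows from Proposition 1. For (i), let $\mu$ be an equilibrium of the auxiliary game with deadline $t^*$. One exists by A1.

*Step 1: $\mathcal F_\mu$ is consensual.* Let $k_0$ be the first index with $t_{k_0}\ge t^*$. By the second case of Lemma 2(ii), (18) holds for all $k>k_0$. If $\mathcal F_\mu$ were polarized, then $\beta(M_k)\ge2v$, and $M_k$ would fall by at least $v$ at each of these steps. This would give $T\le t^*+1+D/v<2t^*$, a contradiction.

By Proposition 1, the diameter of $\mathcal F_\mu$ is below $1$ after $t^*$, and at most $\varepsilon$ after $t^\circ$.

*Step 2: after $t^\circ$, the group moves slowly.* Let $y\in\mathcal F_\mu$ and $[t,t+1]\subset[t^\circ,T]$. For every unit vector $e$, Lemma 1 gives

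$$
e\cdot y(t+1)\le h_e(t)+\sigma\le e\cdot y(t)+\varepsilon+\sigma.
$$

By (10), $|\ddot y-\rho\dot y|\le\Phi(\varepsilon)+\kappa$. Hence (11) gives $|\dot y|^2\le\Delta/10$ on $[t^\circ,T]$.

*Step 3: every best response in the original game joins the group.* Let $x$ be a best response to $\mu$ in the game (1), for an agent $i$ who is not a leader. Suppose that the response family $\mathcal F_\mu\cup\{x\}$ is polarized. After $t^\circ$, the path $x$ is then at distance more than $\frac14-\varepsilon\ge\frac18$ from every path of $\mathcal F_\mu$.

Fix $y\in\mathcal F_\mu$ and consider the $K$-valued competitor

$$
\hat x=(1-\chi)x+\chi y,\qquad \chi(t)=\min\{1,\ (t-t^\circ)_+^2/H^2\}.
$$

On $(t^\circ,t^\circ+H)$, write $\dot{\hat x}=(1-\chi)\dot x+\chi[\dot y+(\dot\chi/\chi)(y-x)]$. Convexity of the square gives

$$
\tfrac12|\dot{\hat x}|^2\le\tfrac12|\dot x|^2+|\dot y|^2+D^2\dot\chi^2/\chi\le\tfrac12|\dot x|^2+2\Delta/10.
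$$

No disagreement term increases there, since for every $\tilde y\in\mathcal F_\mu$,

$$
|\hat x-\tilde y|\le(1-\chi)|x-\tilde y|+\chi\varepsilon\le|x-\tilde y|.
$$

The stubbornness term increases by at most $\kappa D\le\Delta/10$. So the undiscounted integrand increases by at most $3\Delta/10$ on this interval.

After $t^\circ+H$ we have $\hat x=y$. The disagreement cost falls by at least $\Delta$, and the other terms rise by at most $2\Delta/10$. Since $T\ge t^\circ+2H$ and $e^{-\rho H}\ge\frac12$,

$$
L^i(\hat x;\mu)-L^i(x;\mu)\le\Delta\Big(\frac3{10}-\frac8{10}e^{-\rho H}\Big)\int_{t^\circ}^{t^\circ+H}e^{-\rho t}dt<0.
$$

This contradicts the optimality of $x$. The enlarged family is therefore consensual. By Proposition 1, its diameter is below $1$ on all of $[t^*,T]$.

*Step 4: the deadline has no effect.* Let $\tilde L^i$ denote the auxiliary cost. Take $y\in\operatorname{supp}\mu_i$, where $i$ is not a leader, and let $x$ be a best response in the original game from $y(0)$. By Steps 1 and 3, the two costs agree on both paths. Hence

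$$
L^i(y;\mu)=\tilde L^i(y;\mu)\le\tilde L^i(x;\mu)=L^i(x;\mu).
$$

A leader has the same cost in both games. Thus $\mu$ is an equilibrium of (1), which proves (i).

*Part (iii).* Take consensual equilibria $\mu^T$ with $T\to\infty$, and extend their paths as constants. The running costs are Lipschitz in position near $K$, uniformly in $T$, so (11) bounds all speeds uniformly. Along a subsequence, $\mu^T$ converges weakly to a profile $\mu$ on $C([0,\infty);K)$. Each $x\in\operatorname{supp}\mu_i$ is a locally uniform limit of paths $x^T\in\operatorname{supp}\mu^T_i$.

For a competitor $y$ with $y(0)=x(0)$, optimality on $[0,T]$ gives

$$
L^i_T(x^T;\mu^T)\le L^i_T\big(y+x^T(0)-x(0);\mu^T\big).
$$

Use lower semicontinuity on the left. On the right, use monotone convergence for the kinetic term and, as $\rho>0$, dominated convergence for the rest. This shows that $x$ is a best response to $\mu$.

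Since $\kappa=0$, Lemma 1 makes the convex hulls of the opinions nested for each finite $T$. Passing to the limit in (6), we obtain

$$
|x(t')-y(t)|\le\Omega\big(1/(t-t^*)\big)\qquad\text{for all }x,y\in\mathcal F_\mu,\quad t'\ge t>t^*.
$$

Hence all paths converge to one point. ∎

### A6. Proof of Theorem 2

(i) The cost is strictly convex on paths with a given starting point. Best responses are unique, so every equilibrium is pure.

(ii) Sum the kinetic and stubbornness terms of the auxiliary costs with weights $\pi_i$, and the disagreement terms with weights $\pi_i/2$. A change of $x^i$ alone changes this sum by $\pi_i$ times the change in the cost of $i$. The sum has a minimizer by the direct method, and this minimizer is a pure auxiliary equilibrium. Apply Theorem 1(i).

(iii) We use the standard argument for first-order mean field games [19]. By Rademacher's theorem, $m_i$-almost every $\xi$ is an interior point of $K$ at which $V_i$ is differentiable. Let $x$ be a best response from such a point, and let $F$ be its disagreement cost. We have $V_i(\xi+\zeta)\le L^i(x+\zeta;\mu)$, with equality at $\zeta=0$. The Euler equation and $\dot x(T)=0$ then give

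$$
\nabla V_i(\xi)=\int_0^Te^{-\rho t}\nabla F(t,x(t))\,dt=-\dot x(0).
$$

Thus $\xi$ determines both $x(0)$ and $\dot x(0)$. Since $\nabla F$ is Lipschitz in position, it determines $x$. Every equilibrium is therefore pure. ∎

### A7. Proof of Theorem 3

(i) A network without a root has two disjoint nonempty sets of agents who listen only within their own set. Start one set at $0$ and the other at $D$. Lemma 1, applied to each set separately with $\sigma=0$, shows that neither moves.

(ii) If $\rho=0$, standing still costs at most $WT$. So every best response has $\int|\dot x|^2dt\le2WT$, and the Cauchy–Schwarz inequality gives (a). Likewise $\kappa\int|x(t)-x(0)|\,dt\le WT$, which gives (c).

For (b), use the time $z$ of A2. Suppose that the gap between the paths starting at $0$ and those starting at $D$ first equals $R$ at $z_1$. Before $z_1$, small variations do not change the costs between the two groups. The proof of (12) therefore shows that the highest position $h$ in the lower group is convex on $[0,z_1]$. Also $h(0)=0$.

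A path attaining $h(z_1)$ thus moves at least $h(z_1)/2$ during $[z_1/2,z_1]$, at a kinetic cost of at least $h(z_1)^2/(4z_1)$. Stopping at $z_1/2$, where $e^{\rho t}=1+\rho z_1/2$, would leave a remaining cost of at most

$$
We^{-\rho t}/\rho\le2W/(\rho^2z_1).
$$

Hence $h(z_1)\le2\sqrt{2W}/\rho$. The upper group obeys the symmetric bound. So $D-R\le4\sqrt{2W}/\rho$, contrary to the hypothesis. ∎

### A8. Proof of Theorem 4

(i) Suppose there are polarized pure equilibria with $T\to\infty$. Their accelerations are uniformly bounded and, by (11), so are their speeds. Shift time by $T/2$ and pass to a limit in $C^1_{\rm loc}(\mathbb R)$. Each limit path $x^i$ is optimal against the others under compactly supported variations.

Before the shift, each $h_e$ is convex and nonincreasing by Lemma 1, so $|\dot h_e(t)|\le D/t$. The convex hull of the limit opinions is therefore a fixed polytope, of diameter at least $\frac14$.

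Let $p$ be a vertex, and choose a unit vector $e$ whose inner product is maximized over the polytope only at $p$. Then $u_i=e\cdot(p-x^i)$ is nonnegative, and vanishes only when $x^i=p$. One-sided variations in the direction $-e$ give, almost everywhere,

$$
u_i''\le\sum_{j\in\eta_i}w_{ij}\,\mathbf 1\{|x^i-x^j|<R_{ij}\}\,(u_i-u_j). \tag{19}
$$

Here a link at distance $R_{ij}$ or more can be omitted, because its cost cannot increase.

In particular, $u_i''\le bu_i$ for a constant $b>0$. Apply (15) to translates of $u_i+\varepsilon$ and let $\varepsilon\downarrow0$. It follows that $u_i$ vanishes always or never. So the set $A_p$ of agents at $p$ is nonempty and constant in time.

For $i\in A_p$, (19) forces every neighbor $j\notin A_p$ to stay at distance at least $R_{ij}$. Agent $i$ therefore pays $W_i(N)-W_i(A_p)$ per unit time. At another vertex $p'$ it would pay at most $W_i(N)-W_i(A_{p'})$. It can visit $p'$ for an arbitrarily long time and return, at a fixed cost of travel. Optimality gives $W_i(A_p)\ge W_i(A_{p'})$. Exchanging $p$ and $p'$ shows that $(A_p,A_{p'})$ is a schism, a contradiction.

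(ii) No opinion is within an agent's confidence range of both groups. Wherever an agent $i\in A$ goes, it pays at least $\min\{W_i(A),W_i(B)\}=W_i(B)$ per unit time. This is exactly what it pays by standing still. The same holds for the agents in $B$. ∎

## References

[1] M. U. B. Niazi, A. B. Özgüler and A. Yıldız, "Consensus as a Nash equilibrium of a dynamic game," arXiv:1701.01223, 2017.

[2] M. U. B. Niazi and A. B. Özgüler, "A differential game model of opinion dynamics: Accord and discord as Nash equilibria," arXiv:1706.09741, 2017.

[3] R. Hegselmann and U. Krause, "Opinion dynamics and bounded confidence: Models, analysis, and simulation," *J. Artif. Soc. Soc. Simul.*, vol. 5, no. 3, 2002.

[4] S. R. Etesami and B. Touri, "Heterogeneous Hegselmann–Krause dynamics need not converge," arXiv:2610.20783, 2026.

[5] H. B. Jond, "Differential game strategies for social networks with self-interested individuals," arXiv:2310.03774, 2023.

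[6] P. J. Graber, E. Matter, R. Morales and L. North, "Cluster formation in iterated mean field games," arXiv:2311.03502, 2023.

[7] M. Bardi and P. Cardaliaguet, "Convergence of some mean field games systems to aggregation and flocking models," arXiv:2004.04403, 2020.

[8] A. Cohen and A. Zitridis, "Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity," arXiv:2611.31906, 2026.

[9] M. Bardi and H. Kouhkouh, "Long-time behavior of deterministic mean field games with non-monotone interactions," arXiv:2304.09509, 2023.

[10] A. Matsui and K. Matsuyama, "An approach to equilibrium selection," *J. Econ. Theory*, vol. 65, 1995.

[11] J. Hofbauer and G. Sorger, "Perfect foresight and equilibrium selection in symmetric potential games," *J. Econ. Theory*, vol. 85, 1999.

[12] D. Oyama, S. Takahashi and J. Hofbauer, "Monotone methods for equilibrium selection under perfect foresight dynamics," *Theoretical Economics*, vol. 3, pp. 155–192, 2008.

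[13] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[14] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*. Noordhoff, 1976.

[15] S. Morris, "Contagion," *Rev. Econ. Stud.*, vol. 67, 2000.

[16] K. R. Apt, S. Simon and D. Wojtczak, "Coordination games on directed graphs," in *Proc. TARK*, 2015.

[17] P. Cannarsa and R. Capuani, "Existence and uniqueness for mean field games with state constraints," in *PDE Models for Multi-Agent Phenomena*. Springer, 2018.

[18] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, pp. 170–174, 1952.

[19] P. Cardaliaguet, *Notes on Mean Field Games*, lecture notes, 2013.
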